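# Polynomial-time Learning of Elementary Formal Systems with Unbounded Arity or Repeated Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Miyano, Shinohara and Shinohara proved that H-EFS$(m,k,t,r)$ is polynomial-time PAC-learnable. This class is defined by hereditary elementary formal systems (EFSs) with at most $m$ clauses, $k$ variable occurrences in a head, $t$ atoms in a body, and arity $r$. We strengthen their theorem in two ways. First, the bound on the arity can be dropped, even if $k$ only bounds the distinct variables of a clause and the variable occurrences in each argument. Second, for bounded arity, $k$ need only bound the number of runs of the same variable in an argument, so that variables may occur arbitrarily often. In both cases the hypothesis belongs to the target class, and finite unions are learnable as well. In the first case we also give a polynomial-time on-line learner that makes $O(\log n)$ mistakes on words of length at most $n$. If one-way functions exist, none of $m,k,t$ can be dropped. Finally, we prove that H-EFS$(m,k,*,*)$ has polynomial VC-dimension, which answers both questions on dimension left open by those authors.

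**Keywords:** Elementary Formal System, PAC-learning, VC-dimension, Word Equations, Mistake Bound.

## §1 Introduction

An elementary formal system (EFS), due to Smullyan [23], is a finite set of definite clauses whose arguments are patterns, that is, words made of constants and variables. Arikawa, Shinohara and Yamamoto [3] brought EFSs into learning theory. For instance, for each $j\ge1$ the EFS

$$\Gamma_j=\left\{\begin{array}{l}p\big((x_10)^j\,x_2^{\,j}\big)\leftarrow p(x_1),\,p(x_2)\\ p(1)\end{array}\right\}$$

defines the least language that contains $1$ and contains $(u0)^jv^j$ whenever it contains $u$ and $v$. This EFS is *hereditary*: each argument in a body is a subword of an argument in the head. Hereditary EFSs define exactly the languages in **P** (Ikeda and Arimura [10]), so efficient learning calls for further restrictions.

Miyano, Shinohara and Shinohara [17] considered constant bounds on four quantities:

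- $m$ on the number of clauses,
- $k$ on the number of variable occurrences in a head,
- $t$ on the number of atoms in a body,
- $r$ on the arity.

Their main theorem states that the resulting class H-EFS$(m,k,t,r)$ is polynomial-time learnable in Valiant's model [24]. They noted that the need for the four bounds was only partly explained. Writing $*$ for an absent bound, they left open whether H-EFS$(m,k,t,*)$ and H-EFS$(m,k,*,*)$ even have polynomial VC-dimension.

Later work changed the learning model or the kind of clause. Sakamoto, Hirata and Arimura [21] learn H-EFS$(*,k,t,r)$, and the terminating systems in H-EFS$(*,k,*,r)$, from equivalence queries together with queries about the auxiliary predicates. Lange, Grieser and Jantke [14] study EFSs with negation. Repeated variables have mainly been treated for the pattern languages of Angluin [2], which involve no recursion. In particular, Kearns and Pitt [11] learn patterns with a fixed number of distinct variables when the substituted words follow a product distribution. We know of no earlier result that removes the bound on arity or on variable occurrences from the theorem of [17].

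Our main result is that **H-EFS$(m,k,t,*)$ is polynomial-time learnable** (Theorem 5.1). The algorithm of [17] enumerates a number of candidates that is exponential in $r$. We instead represent each argument position by a vector in a space of constant dimension, and show that only the spans of these vectors affect the language. Translating word equations into polynomials goes back to the proof of Ehrenfeucht's conjecture [1], and Saarela [20] combined such a translation with linear algebra. Keeping only a basis of the argument positions may destroy heredity. We restore it by taking all available positions in the span and pruning them.

Our second result **replaces variable occurrences by runs** when the arity is bounded (Theorem 5.2). A run is a part of a pattern in which only one variable appears, any number of times and mixed with any constants. All the systems $\Gamma_j$ above then belong to a single learnable class. Even the smallest of these new classes is contained in no class H-EFS$(m,k,t,r)$. The proof uses a theorem of Nowotka and Saarela [18] on word equations in one variable.

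We also show that the arity is the only one of the four bounds that can be omitted altogether. Hardness results were known for unbounded $m$ [12, 21] and for unbounded $k$ [22]. We settle the case of unbounded $t$: six clauses with unary predicates and one variable occurrence per head are as hard to learn as general Boolean circuits.

## §2 Preliminaries

### 2.1 Patterns and Elementary Formal Systems

Fix a finite alphabet $\Sigma$ containing $0$ and $1$. Let $\Sigma^{[n]}$ be the set of nonempty words of length at most $n$. Subwords are always contiguous.

A *pattern* is a nonempty word over $\Sigma$ and a set of variables. It is *ground* if it has no variable. Its *segments* are its maximal ground subwords. An *atom* has the form $q(\pi_1,\dots,\pi_r)$, where $q$ is a predicate symbol of arity $r\ge1$ and the $\pi_i$ are patterns. A *clause* $H\leftarrow B_1,\dots,B_t$ has a head atom $H$ and $t\ge0$ body atoms. An *EFS* is a finite, possibly empty, set of clauses. It is *hereditary* if, in each clause, every body pattern is a subword of some head pattern.

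A *substitution* $\theta$ assigns words in $\Sigma^+$ to the variables, and $\pi\theta$ is the resulting instance of $\pi$. A *proof tree* of an EFS $\Gamma$ is a finite tree whose nodes are labelled by pairs $(C,\theta)$ with $C\in\Gamma$. If $C$ is $H\leftarrow B_1,\dots,B_t$, the node *proves* $H\theta$, and it must have $t$ children, which prove $B_1\theta,\dots,B_t\theta$ respectively. We fix a unary predicate symbol $p$ and put

$$L(\Gamma)=\{w\in\Sigma^+\mid \text{the root of some proof tree of }\Gamma\text{ proves }p(w)\}.$$

This agrees with the usual definition by substitution and modus ponens.

**Lemma 2.1** (cf. [17])
Let $\Gamma$ be hereditary.

1. If $(C,\theta)$ occurs in a proof tree for $p(w)$, then $\pi\theta$ is a subword of $w$ for every pattern $\pi$ of $C$.
2. If the number of distinct variables per clause is at most a constant $k$, then $w\in L(\Gamma)$ is decidable in time polynomial in $|w|$ and the size of $\Gamma$.

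**Proof**
Part 1 follows by induction from the root. For part 2, form the at most $|w|^{2k}$ instances of each clause in which the variables receive subwords of $w$. Then compute the consequences of these ground clauses by forward chaining. ■

**Definition 2.1**
Let $m,k,r\ge1$ and $t\ge0$. Each of the following families consists of hereditary EFSs with at most $m$ clauses and at most $t$ atoms in each body.

- H-EFS$(m,k,t,r)$: each head has at most $k$ variable occurrences in total, and all arities are at most $r$.
- W-EFS$(m,k,t)$, the *wide* systems: each clause has at most $k$ distinct variables, and each pattern has at most $k$ variable occurrences. The arities are arbitrary.
- R-EFS$(m,k,t,r)$, the systems with $k$ *runs*: each head pattern is a concatenation of at most $k$ patterns, each containing at most one distinct variable. All arities are at most $r$.

A parameter $*$ is unbounded. We use the same name for a family and for the class of languages it defines.

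By heredity,

$$\text{H-EFS}(m,k,t,r)\subseteq\text{H-EFS}(m,k,t,*)\subseteq\text{W-EFS}(m,k,t),$$

and clearly H-EFS$(m,k,t,r)\subseteq$ R-EFS$(m,k,t,r)$. Each family is closed under deleting clauses. In H-EFS and W-EFS with bounded $k$, we take the variables of every clause from $x_1,\dots,x_k$.

For a family $\mathcal E$, let $\mathcal{FU}(\mathcal E)$ be the class of finite unions of its languages, represented by lists of members of $\mathcal E$.

### 2.2 Polynomial-time Learnability

A learner is given $\varepsilon,\delta,n,s$. It draws words from an arbitrary unknown distribution on $\Sigma^{[n]}$, labelled by a target that has a representation of size at most $s$. With probability at least $1-\delta$ it must output a hypothesis of error at most $\varepsilon$, in time polynomial in $1/\varepsilon,1/\delta,n,s$.

A class is *polynomial-time learnable* if this is possible with hypotheses from the class itself, in its given representation. It is *polynomial-time predictable* if this is possible with hypotheses in some representation that can be evaluated in polynomial time.

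A class $\mathcal C$ *shatters* a set $Z$ if every subset of $Z$ has the form $L\cap Z$ with $L\in\mathcal C$. The *VC-dimension* of $\mathcal C$ on $\Sigma^{[n]}$ is the largest size of a shattered subset of $\Sigma^{[n]}$. It is at most $\log_2|\mathcal C^{[n]}|$, where $\mathcal C^{[n]}=\{L\cap\Sigma^{[n]}\mid L\in\mathcal C\}$. The class has *polynomial dimension* if this VC-dimension is bounded by a polynomial in $n$.

A *fitting* is an algorithm that takes a finite labelled sample $S$ and returns a member of the class consistent with $S$ whenever one exists.

**Lemma 2.2** (Blumer et al. [5]; see [17, Lemma 2.1])
A class with a polynomial-time membership test is polynomial-time learnable in each of the following cases.

1. It has polynomial dimension and a polynomial-time fitting.
2. It has a polynomial-time fitting whose output has size at most $\mathrm{poly}(n,s)\,|S|^\alpha$ for a constant $\alpha<1$. Here $n$ bounds the lengths of the words in $S$, and $s$ is the least size of a consistent representation.

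## §3 Long Bodies Are Hard to Learn

If one-way functions exist, Boolean circuits are not polynomial-time predictable [8, 9, 24]. We transfer this fact by prediction-preserving reductions in the sense of Pitt and Warmuth [19]. The first class below is the new case. The other two are included so that all three rest on the same assumption, and the construction for the third follows the idea of Schapire [22].

**Theorem 3.1**
If one-way functions exist, none of H-EFS$(6,1,*,1)$, H-EFS$(*,1,2,1)$ and H-EFS$(1,*,0,1)$ is polynomial-time predictable.

**Proof**
By De Morgan's laws and padding, we may assume that a circuit $F$ with $\nu$ inputs has nodes $1,\dots,N$, where $N>2\nu$ is known to the learner. The first $2\nu$ nodes are the input literals. Every other node is an AND or OR gate with two earlier, possibly equal, predecessors. Node $N$ is the output.

For each class we construct a word $w(z)$, computable in polynomial time from $N$ and $z\in\{0,1\}^\nu$ alone, and an EFS $\Gamma_F$ of polynomial size such that

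$$F(z)=1\iff w(z)\in L(\Gamma_F).$$

A predictor for the class then gives a predictor for circuits, by replacing every $z$ with $w(z)$.

*Unbounded $t$.* We place the nodes at integers with pairwise distinct differences, that is, on a Sidon set (cf. [6]). Put

$$s_v=Nv^2+v,\qquad \lambda=s_N,\qquad a_v=\lambda+s_v-s_{2\nu+1}.$$

The $a_v$ are positive and increasing, and $a_v\ge\lambda$ exactly when $v$ is a gate. For $g>h$, the difference

$$a_g-a_h=(g-h)\big(N(g+h)+1\big)$$

lies between $1$ and $\lambda$. It determines $g-h$ by reduction modulo $N$, and then $g+h$. Hence it determines the pair $(g,h)$.

Define sets $E_1,E_2$ as follows. For an AND gate $g$ with predecessors $h_1,h_2$, put both $a_g-a_{h_1}$ and $a_g-a_{h_2}$ into both sets. For an OR gate, put $a_g-a_{h_1}$ into $E_1$ and $a_g-a_{h_2}$ into $E_2$. Let

$$\Gamma_F=\left\{\begin{array}{l}
q(0x0)\leftarrow q(x)\\
q(0x1)\leftarrow q(x)\\
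q(1x1)\\
p(x)\leftarrow q(x)\\
p(0^\lambda x)\leftarrow \big(p(0^{\lambda-e}x)\big)_{e\in E_1}\\
p(0^\lambda x)\leftarrow \big(p(0^{\lambda-e}x)\big)_{e\in E_2}
\end{array}\right\}.$$

This EFS belongs to H-EFS$(6,1,*,1)$.

Given $z$, define bits $b_0,\dots,b_{a_N}$. For a literal $v$, let $b_{a_v}$ be its value. For a gate $g$, let $b_{a_g}=0$. All other bits are $1$. Put

$$u_i=0^i\,11\,b_{a_N}\cdots b_1b_0\quad(0\le i\le a_N),\qquad w(z)=u_{a_N}.$$

The first two clauses remove a leading $0$ together with the last letter. After $i$ such steps, the third clause tests $b_i$. Thus $q(u_i)$ is provable if and only if $b_i=1$. Since $u_i$ begins with exactly $i$ zeros, $p(u_i)$ is provable if and only if

- $b_i=1$, or
- $i\ge\lambda$ and, for some $c\in\{1,2\}$, the atom $p(u_{i-e})$ is provable for all $e\in E_c$.

We show by induction that $p(u_{a_v})$ is provable exactly when node $v$ has value $1$. For a literal this holds because $a_v<\lambda$. Let $g$ be a gate and let $e\in E_c$. If $a_g-e$ is not the position of a node, its bit is $1$, so $p(u_{a_g-e})$ is provable. If $a_g-e=a_h$, then the uniqueness of differences shows that $e$ was put into $E_c$ for the gate $g$ and its predecessor $h$. The second condition therefore asks for both predecessors of an AND gate, and for at least one predecessor of an OR gate. This completes the induction, and $v=N$ gives the required equivalence.

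*Unbounded $m$.* Replace each of the last two clauses, say $p(0^\lambda x)\leftarrow B_1,\dots,B_d$, by

$$p(0^\lambda x)\leftarrow q_1(0^\lambda x),\qquad q_j(0^\lambda x)\leftarrow B_j,\,q_{j+1}(0^\lambda x)\quad(1\le j\le d),\qquad q_{d+1}(0^\lambda x),$$

using fresh predicate symbols. The language is unchanged, and the EFS is in H-EFS$(*,1,2,1)$.

*Unbounded $k$.* Take variables $y_v,\bar y_v$ for each node and $y'_g,\bar y'_g$ for each gate. List the following equations in an order that depends only on $\nu$ and $N$:

- $y_v\bar y_v=0^3$ for each node, and $y'_g\bar y'_g=0^3$ for each gate;
- $y_v=0^{1+b}$ for each literal $v$ of value $b$, and $y_N=00$;
- for each gate $g$ with predecessors $h_1,h_2$, the equation $y_{h_1}y_{h_2}\bar y_g\bar y_gy'_g=0^8$ if $g$ is an AND gate, and $\bar y_{h_1}\bar y_{h_2}y_gy_gy'_g=0^8$ if $g$ is an OR gate.

Read the words $0$ and $00$ as the bits $0$ and $1$. The AND equation can be satisfied by a choice of $y'_g$ exactly when the bits obey $y_{h_1}+y_{h_2}+2(1-y_g)\in\{2,3\}$, that is, when $y_g=y_{h_1}\wedge y_{h_2}$. The OR equation is dual. So the system is solvable exactly when $F(z)=1$.

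Join the left sides with separators $1$ to form a pattern $\pi$, and join the right sides likewise to form $w(z)$. Both contain equally many $1$'s, so a substitution with $\pi\theta=w(z)$ uses only zeros and solves each equation separately. Hence $\Gamma_F=\{p(\pi)\}$ is as required. ■

## §4 VC-dimension of EFSs of Unbounded Arity

Matching two atoms of arity $r$ means solving $r$ word equations. We first show that a constant number of these equations imply all the others.

Let $\beta=|\Sigma|+1$, and give the letters $a\in\Sigma$ distinct values $d(a)\in\{1,\dots,\beta-1\}$. The map

$$\mathrm{val}(a_1\cdots a_\ell)=\sum_{j=1}^{\ell}d(a_j)\beta^{j-1}$$

is injective and satisfies $\mathrm{val}(uv)=\mathrm{val}(u)+\beta^{|u|}\mathrm{val}(v)$.

Let $\mathcal P$ be the space of rational polynomials of degree at most $k$ in $\xi_1,\dots,\xi_k,\eta_1,\dots,\eta_k$. Its dimension is $D=\binom{3k}{k}$. Put $\mu(a)=\beta$ for $a\in\Sigma$, and put $d(x_i)=\xi_i$ and $\mu(x_i)=\eta_i$. To a pattern $\pi=\alpha_1\cdots\alpha_\ell$ with symbols $\alpha_j\in\Sigma\cup\{x_1,\dots,x_k\}$ we assign

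$$P_\pi=\sum_{j=1}^{\ell}d(\alpha_j)\prod_{i<j}\mu(\alpha_i).$$

For a substitution $\theta$, let $e_\theta:\mathcal P\to\mathbb Q$ be the linear map that evaluates a polynomial at $\xi_i=\mathrm{val}(x_i\theta)$ and $\eta_i=\beta^{|x_i\theta|}$.

**Lemma 4.1**
Consider patterns over $x_1,\dots,x_k$ with at most $k$ variable occurrences each.

1. We have $P_\pi\in\mathcal P$, and $\pi\theta=\tau\sigma$ holds if and only if $e_\theta(P_\pi)=e_\sigma(P_\tau)$.
2. Every system $\pi_i\theta=\tau_i\sigma$ $(1\le i\le r)$ in the unknown pair $(\theta,\sigma)$ is equivalent to a nonempty subsystem of at most $2D$ equations.

**Proof**
The degree of the $j$th term of $P_\pi$ is the number of variable occurrences among $\alpha_1,\dots,\alpha_j$. The formula for $\mathrm{val}(uv)$ gives $e_\theta(P_\pi)=\mathrm{val}(\pi\theta)$. This proves part 1.

For part 2, choose among the vectors $(P_{\pi_i},P_{\tau_i})\in\mathcal P^2$ a basis of their span. The linear map $(P,P')\mapsto e_\theta(P)-e_\sigma(P')$ vanishes on all these vectors if it vanishes on the basis. ■

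For $Y\subseteq\Sigma^{[n]}$ with $|Y|\le m$, let $\Pi(Y)$ be the set of patterns over $x_1,\dots,x_k$ that have at most $k$ variable occurrences and whose segments are subwords of words in $Y$. These patterns have length $O(n)$, and

$$|\Pi(Y)|\le M:=(k+1)k^k(mn^2+1)^{k+1}.$$

We say that an EFS is *over* $\Pi(Y)$ if all its patterns belong to $\Pi(Y)$. The next lemma is the argument by reduced EFSs from [17].

**Lemma 4.2**
Let $\Gamma\in$ W-EFS$(m,k,*)$ and $Z\subseteq\Sigma^{[n]}$. There are $Y\subseteq Z$ with $|Y|\le m$ and an EFS $\Gamma_0\subseteq\Gamma$ over $\Pi(Y)$ such that $L(\Gamma_0)\cap Z=L(\Gamma)\cap Z$.

**Proof**
Keep the clauses that occur in a proof tree for some $p(w)$ with $w\in Z$. For each of them put one such $w$ into $Y$, and apply Lemma 2.1(1). ■

**Theorem 4.1**
W-EFS$(m,k,*)$ has polynomial dimension for all $m,k\ge1$. In particular, so do H-EFS$(m,k,*,*)$ and H-EFS$(m,k,t,*)$.

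**Proof**
Apply Lemma 4.2 with $Z=\Sigma^{[n]}$. There are at most $(|\Sigma|+1)^{mn}$ choices of $Y$. We fix $Y$ and count the languages defined by systems in W-EFS$(m,k,*)$ over $\Pi(Y)$.

Let such a system have clauses $C_1,\dots,C_{m'}$ with heads $H_1,\dots,H_{m'}$, where $m'\le m$. The *type* of a body atom $B$ is the tuple $(R_1,\dots,R_m)$, where

$$R_j=\{(\theta,\sigma)\mid B\theta=H_j\sigma\}$$

for $j\le m'$, and $R_j=\emptyset$ for $j>m'$. By Lemma 4.1(2), each $R_j$ is empty or is defined by $2D$ equations, possibly repeated, between members of $\Pi(Y)$. All types thus belong to a set that depends only on $Y$ and has at most $(1+M^{4D})^m$ elements.

Let $\Theta_i$ be the set of substitutions $\theta$ such that $(C_i,\theta)$ labels the root of a proof tree. The $\Theta_i$ are the least sets closed under the following rule:

> If for every type $(R_1,\dots,R_m)$ occurring in the body of $C_i$ there are $j$ and $\sigma\in\Theta_j$ with $(\theta,\sigma)\in R_j$, then $\theta\in\Theta_i$.

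The language consists of the words $\pi\theta$ with $H_i=p(\pi)$ and $\theta\in\Theta_i$. It is therefore determined by recording, for each $i\le m$, the following data:

- whether $C_i$ exists and has head predicate $p$, and in that case its head pattern;
- the set of types occurring in its body.

For $\mathcal C=$ W-EFS$(m,k,*)$ we obtain

$$\log_2|\mathcal C^{[n]}|\le mn\log_2(|\Sigma|+1)+m\log_2(M+2)+m(1+M^{4D})^m,$$

which is polynomial in $n$. ■

## §5 Polynomial-time Learnable Classes of EFSs

Both learning theorems come from algorithms that list every way in which a family can label a given sample. From now on, all bounded parameters are regarded as constants.

**Definition 5.1**
A *candidate generator* for a family $\mathcal E$ takes a nonempty set $Z\subseteq\Sigma^{[n]}$ and computes, in time polynomial in $n$ and $|Z|$, a list $\mathcal G(Z)\subseteq\mathcal E$ such that

- (a) each member of $\mathcal G(Z)$ has size polynomial in $n$, independently of $|Z|$;
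- (b) for each $\Gamma\in\mathcal E$ there is $\Gamma'\in\mathcal G(Z)$ with $L(\Gamma')\cap Z=L(\Gamma)\cap Z$.

**Lemma 5.1**
Suppose that $\mathcal E$ has a candidate generator and a polynomial-time membership test. Then $\mathcal E$ and $\mathcal{FU}(\mathcal E)$ are polynomial-time learnable, and the VC-dimension of $\mathcal E$ on $\Sigma^{[n]}$ is $O(\log n)$.

**Proof**
If a set $Z$ of $d$ words is shattered, then $2^d\le|\mathcal G(Z)|\le(n+d)^{O(1)}$, so $d=O(\log n)$. Given a sample $S$ with set of words $Z$, testing all members of $\mathcal G(Z)$ is a polynomial-time fitting. Lemma 2.2(1) applies.

For unions we use greedy set cover, as in [5, 17]. Discard the members of $\mathcal G(Z)$ that accept a negative example. If a union of $u$ members of $\mathcal E$ is consistent with $S$, then by (b) at most $u$ of the remaining candidates cover all positive examples. Repeatedly choose a candidate that covers the most uncovered positive examples. Each choice covers at least a $1/u$ fraction of them, so at most $u(1+\ln|S|)$ choices are made. By (a), Lemma 2.2(2) applies. ■

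### 5.1 Unbounded Arity

In this subsection $\mathcal E$ is either H-EFS$(m,k,t,*)$ or W-EFS$(m,k,t)$.

The *frame* of an EFS is the list of its clauses with all arguments erased. It records the predicate symbols but not their arities. An occurrence of a predicate symbol in the frame is a *place*. A frame has at most $\kappa=m(t+1)$ places. Up to renaming the predicate symbols other than $p$, the number of frames is a constant.

A *$q$-column* $c$ assigns a pattern $c(A)$ to each place $A$ of the predicate symbol $q$. The $i$th arguments of all the $q$-atoms of an EFS form a $q$-column. Reordering columns or deleting a duplicate column preserves the language and membership in $\mathcal E$. We may therefore regard an EFS as a frame together with a nonempty set of columns for each predicate symbol, with exactly one column for $p$.

The *vector* of a column $c$ is $(P_{c(A)})_A$. For each $q$, these vectors lie in a space of dimension at most $\kappa D$. The *span* of a set of $q$-columns is the linear span of their vectors.

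**Lemma 5.2**
Let $\Gamma,\Gamma'\in\mathcal E$ have the same frame and the same $p$-column. If their sets of $q$-columns have the same span for every $q$, then $L(\Gamma)=L(\Gamma')$.

**Proof**
Let $B$ be a body place and $H$ a head place of the same predicate symbol $q$. By Lemma 4.1(1), the $\theta$-instance of the atom at $B$ equals the $\sigma$-instance of the atom at $H$ exactly when the linear map

$$(v_A)_A\longmapsto e_\theta(v_B)-e_\sigma(v_H)$$

vanishes on the vectors of all $q$-columns. This condition depends only on their span. Replacing each clause by the corresponding clause thus turns proof trees of $\Gamma$ into proof trees of $\Gamma'$, and conversely. Since the $p$-columns agree, a tree for $p(w)$ remains a tree for $p(w)$. ■

**Example 5.1**
Let $c_i=10^i1$. The clause

$$q(x_1,c_1,c_2,\dots,c_r)\leftarrow q(x_1,c_2,\dots,c_r,c_1)$$

is hereditary. If any of its last $r$ columns is kept, heredity forces all of them to be kept. So we cannot stay in $\mathcal E$ simply by deleting the columns outside a basis.

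**Lemma 5.3**
Given $Y\subseteq\Sigma^{[n]}$ with $|Y|\le m$, one can compute in time polynomial in $n$ a list $\mathcal G_0(Y)\subseteq\mathcal E$ such that every $\Gamma\in\mathcal E$ over $\Pi(Y)$ defines the same language as some member of $\mathcal G_0(Y)$.

**Proof**
All columns in this proof have their entries in $\Pi(Y)$. If $\mathcal E$ is W-EFS$(m,k,t)$, call every column *free*. If $\mathcal E$ is H-EFS$(m,k,t,*)$, call a column *free* when its entries at all head places are ground. In either case, a member of $\mathcal E$ has at most $mk$ columns that are not free.

A *seed* consists of a frame containing $p$ and, for each predicate symbol $q$ of the frame, a nonempty set $K_q$ of at most $\kappa D+mk$ $q$-columns, with $|K_p|=1$. Put the empty EFS into $\mathcal G_0(Y)$, and process every seed as follows.

1. For each $q\ne p$, take $K_q$ together with all free $q$-columns whose vectors lie in the span of $K_q$. For $p$, take $K_p$ alone.
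2. Call a column $c$ *unsupported* if, for some body place $B$ of its predicate symbol, $c(B)$ is not a subword of any pattern currently in the head of the clause containing $B$. Delete unsupported columns one at a time until none remains.
3. If no column of the seed has been deleted and the resulting EFS belongs to $\mathcal E$, add it to $\mathcal G_0(Y)$.

Each predicate symbol has at most $M^\kappa$ possible columns, and a seed has a constant number of columns. Hence there are polynomially many seeds. The coefficients of the vectors are integers of $O(n)$ bits, so step 1 takes polynomial time by Gaussian elimination. Step 2 makes polynomially many deletions. The whole procedure therefore runs in time polynomial in $n$.

Now let $\Gamma\in\mathcal E$ be over $\Pi(Y)$. If $p$ does not occur in $\Gamma$, then $L(\Gamma)$ is empty and we are done. Otherwise take the frame of $\Gamma$. For each $q$, let $K_q$ consist of at most $\kappa D$ $q$-columns of $\Gamma$ whose span contains the vectors of all its $q$-columns, together with those of its $q$-columns that are not free. This is a seed, and all columns of $\Gamma$ are present after step 1.

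No column of $\Gamma$ is deleted in step 2. Indeed, just before the first such deletion, every head pattern of $\Gamma$ would still be present. Since $\Gamma$ is hereditary, the column in question would not be unsupported.

Let $\Gamma'$ be the result of step 2. It is hereditary because it has no unsupported column. It has the frame of $\Gamma$ and is over $\Pi(Y)$, so it lies in W-EFS$(m,k,t)$. All its columns outside $\Gamma$ are free. Thus, when $\mathcal E$ is H-EFS$(m,k,t,*)$, each head of $\Gamma'$ has as many variable occurrences as the corresponding head of $\Gamma$. In both cases $\Gamma'\in\mathcal E$, and step 3 adds $\Gamma'$ to the list.

For each $q$, the $q$-columns of $\Gamma$ and those of $\Gamma'$ both have the same span as $K_q$. The $p$-columns coincide. Lemma 5.2 gives $L(\Gamma')=L(\Gamma)$. ■

**Theorem 5.1**
For all $m,k\ge1$ and $t\ge0$, the classes H-EFS$(m,k,t,*)$ and W-EFS$(m,k,t)$ are polynomial-time learnable and have VC-dimension $O(\log n)$ on $\Sigma^{[n]}$. Their finite union classes are also polynomial-time learnable.

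**Proof**
Let $\mathcal G(Z)$ be the union of the lists $\mathcal G_0(Y)$ over all $Y\subseteq Z$ with $|Y|\le m$. By Lemmas 4.2 and 5.3, this is a candidate generator. Apply Lemmas 2.1(2) and 5.1. ■

Together with Theorem 3.1, this decides all sixteen ways of keeping or omitting the four bounds.

**Corollary 5.1**
Assume that one-way functions exist. Let $m\ge6$, $k\ge1$, $t\ge2$ and $r\ge1$, and replace any of the parameters of H-EFS$(m,k,t,r)$ by $*$. The resulting class is polynomial-time predictable if and only if none of $m,k,t$ has been replaced. In that case it is polynomial-time learnable.

### 5.2 Repeated Variables

When variables may be repeated freely, a single word can be an instance of exponentially many patterns. For example, $0^n$ is an instance of every pattern in $\{0,x\}^n$. We show that one-variable patterns nevertheless behave in only polynomially many ways on the subwords of a sample.

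For a pattern $\pi$ over $\Sigma\cup\{x\}$, write $\pi[w]$ for the result of replacing $x$ by $w$. Two such patterns *agree on* $w$ if they give the same word.

**Lemma 5.4** (Laine and Plandowski [13]; Nowotka and Saarela [18, Theorems 6 and 25])
If $\pi$ and $\tau$ are distinct patterns over $\Sigma\cup\{x\}$, then the set $\{w\in\Sigma^*\mid\pi[w]=\tau[w]\}$ either has at most three elements or equals $(uv)^*u$ for some words $u,v$ with $uv$ primitive.

Here a nonempty word is *primitive* if it is not a power of a shorter word.

**Lemma 5.5**
Every $V\subseteq\Sigma^+$ has a subset $V^\circ$ of at most five words such that any two patterns over $\Sigma\cup\{x\}$ that agree on $V^\circ$ agree on $V$.

**Proof**
We may assume $|V|>5$. Choose a set $V_0\subseteq V$ of four words. If no two distinct patterns agree on $V_0$, take $V^\circ=V_0$.

Otherwise consider any two distinct patterns that agree on $V_0$. By Lemma 5.4 they agree exactly on a set $(uv)^*u$ with $uv$ primitive. The longest word $z$ of $V_0$ has period $|uv|$ and length at least $3|uv|$. By the theorem of Fine and Wilf [7], a word of length at least $i+j$ with periods $i$ and $j$ has period $\gcd(i,j)$. Thus the least period of $z$ divides $|uv|$, and by primitivity it equals $|uv|$. So $z$ determines $uv$.

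The nonempty words in $(uv)^*u$ are the nonempty prefixes of $uvuv\cdots$ whose lengths are congruent to $|z|$ modulo $|uv|$. This set $V_1$ depends only on $z$, and not on the two patterns. If $V\subseteq V_1$, take $V^\circ=V_0$. If not, add one word of $V\setminus V_1$ to $V_0$. No two distinct patterns agree on the resulting five words. ■

Fix a nonempty $Z\subseteq\Sigma^{[n]}$, and let $U$ be the set of nonempty subwords of words in $Z$. Then $|U|\le n^2|Z|$. The *trace* of a pattern $\pi$ over $\Sigma\cup\{x\}$ is the partial map $f_\pi:U\to U$ that sends $w$ to $\pi[w]$ when $\pi[w]\in U$ and is undefined otherwise.

**Lemma 5.6**
There are at most $(|U|^2+1)^5$ traces. A set $Q$ containing one pattern for each nonempty trace can be computed in time polynomial in $n$ and $|Z|$. Its members have length at most $n$.

**Proof**
Fix a choice of $V^\circ$ for each $V\subseteq U$. Encode a trace with domain $V$ by its restriction to $V^\circ$, which is a set of at most five elements of $U^2$. Suppose that $f_\pi$ and $f_\tau$, with domains $V$ and $V'$, have the same code. Then $\pi$ and $\tau$ agree on $V^\circ=(V')^\circ$, hence on $V\cup V'$. It follows that $V=V'$ and $f_\pi=f_\tau$. This proves the bound.

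For a symbol $\alpha\in\Sigma\cup\{x\}$, the trace $f_{\pi\alpha}$ can be computed from $f_\pi$ and $\alpha$. Indeed, $U$ is closed under nonempty prefixes, so $f_{\pi\alpha}$ is undefined wherever $f_\pi$ is. At any other $w$, we append $\alpha[w]$ to $f_\pi(w)$ and test membership in $U$. A breadth-first search from the traces of the single symbols therefore finds every trace, with a pattern for it, in polynomial time.

Finally, if $f_\pi(w)$ is defined, then $|\pi|\le|\pi[w]|\le n$. ■

**Theorem 5.2**
For all $m,k,r\ge1$ and $t\ge0$, the class R-EFS$(m,k,t,r)$ is polynomial-time learnable and has VC-dimension $O(\log n)$ on $\Sigma^{[n]}$. Its finite union class is also polynomial-time learnable.

**Proof**
A clause has at most $kr$ distinct variables, which we take from $x_1,\dots,x_{kr}$. By Lemmas 2.1(2) and 5.1, it suffices to construct a candidate generator.

A *scheme* is a list of at most $m$ clauses, with at most $t$ body atoms each and arities at most $r$, whose arguments have the following form.

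- Each head argument is a nonempty sequence of *slots*. A head has at most $r(k+2t)$ slots.
- Each slot is tagged with one of $x_1,\dots,x_{kr}$. The tag changes at most $k-1$ times along each head argument.
- Each body argument is a nonempty interval of consecutive slots in one head argument of the same clause.

Up to renaming predicate symbols other than $p$, the number of schemes is a constant. To *fill* a scheme, put into each slot a member of the set $Q$ of Lemma 5.6, with $x$ renamed to the tag of the slot. Every filling is hereditary, belongs to R-EFS$(m,k,t,r)$, and has size $O(n)$. Let $\mathcal G(Z)$ be the list of all fillings of all schemes. It can be computed in polynomial time.

It remains to verify condition (b) of Definition 5.1. Let $\Gamma\in$ R-EFS$(m,k,t,r)$. We may assume that every clause occurs in a proof tree for some $p(w)$ with $w\in Z$.

For each body pattern, fix an occurrence of it in a head pattern of its clause. Cut each head pattern into its at most $k$ runs, and make further cuts at both ends of all the fixed occurrences. Each head is thereby cut into at most $rk+2rt$ nonempty pieces. Tag each piece with the variable of its run, using $x_1$ if the run is ground. The pieces now occupy the slots of a scheme.

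By Lemma 2.1(1), every piece, with its tag renamed to $x$, has a nonempty trace. Replace it by the member of $Q$ with the same trace. This gives a filling $\Gamma'\in\mathcal G(Z)$.

Let $\pi$ and $\pi'$ be corresponding patterns of $\Gamma$ and $\Gamma'$, and let $\theta$ map all of $x_1,\dots,x_{kr}$ into $U$. We claim that

$$\pi\theta\in U\ \text{ or }\ \pi'\theta\in U\quad\Longrightarrow\quad\pi\theta=\pi'\theta.\tag{1}$$

If $\pi\theta\in U$, then the instance of each piece of $\pi$ lies in $U$. By equality of traces it equals the instance of the corresponding piece of $\pi'$. The other case is symmetric, and (1) follows.

Take $w\in Z$ and a proof tree for $p(w)$ in either $\Gamma$ or $\Gamma'$. At each node, assign $w$ to the variables that do not occur in the clause. By Lemma 2.1(1), all values of variables and all instances of patterns in the tree lie in $U$. By (1), replacing each clause by its counterpart changes none of the ground atoms. We obtain a proof tree for $p(w)$ in the other EFS. Hence $L(\Gamma)\cap Z=L(\Gamma')\cap Z$. ■

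The classes in Theorem 5.2 cannot be reached by increasing the constants in the theorem of [17].

**Proposition 5.1**
R-EFS$(1,1,0,1)$ is not contained in H-EFS$(m,k,t,r)$ for any constants $m,k,t,r$.

**Proof**
For every $j\ge1$, the language $L_j=\{w^j\mid w\in\Sigma^+\}$ is defined by $\{p(x^j)\}\in$ R-EFS$(1,1,0,1)$.

Suppose that $L_j=L(\Gamma)$ with $\Gamma\in$ H-EFS$(m,k,t,r)$. The patterns of $\Gamma$ have at most $K=m(t+1)r(k+1)$ segments in total. Put $v_i=0^i1$ for $1\le i\le K+1$, and call a word *long* if its length is at least $2(K+2)$. A long subword of a power of $v_i$ contains $10^i1$, so it occurs in no power of any other $v_{i'}$. Hence, for some $i$, no long segment of $\Gamma$ occurs in a power of $v_i$.

Let $\Gamma'$ consist of the clauses of $\Gamma$ without long segments. By Lemma 2.1(1) and the primitivity of $v_i$,

$$L(\Gamma')\cap v_i^+=L_j\cap v_i^+=(v_i^{\,j})^+.$$

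Thus the pair $(i,\Gamma')$ determines $j$. Up to renaming there are only finitely many such pairs, so only finitely many $L_j$ belong to H-EFS$(m,k,t,r)$. ■

## §6 Mistake-bounded Learnability

In Littlestone's on-line model [15], an adversary presents words from $\Sigma^{[n]}$ one at a time. The learner, who knows $n$, predicts the label of each word and is then told the correct label. We apply the halving algorithm [15] to experts that are indexed by the times at which they change their hypotheses. Experts of this kind were used by Ben-David, Pál and Shalev-Shwartz [4].

**Theorem 6.1**
Let $\mathcal E$ be H-EFS$(m,k,t,*)$ or W-EFS$(m,k,t)$. There is a deterministic on-line learner for $\mathcal E$ that spends time polynomial in $n$ on each word and makes $O(\log n)$ mistakes in total. For $k\ge2$, this order of mistakes is optimal.

**Proof**
Pad the lists $\mathcal G_0(Y)$ of Lemma 5.3 to a common length $g$, polynomial in $n$. Let $T$ be the least positive integer with $2^T>(Tg+1)^m$. Then $T=O(\log n)$.

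An *expert* is a sequence $(i_1,j_1),\dots,(i_s,j_s)$ with $0\le s\le m$, $1\le i_1<\dots<i_s\le T$ and $1\le j_h\le g$. There are at most $(Tg+1)^m$ experts. Given words $w_1,\dots,w_i$ with $i\le T$, the expert labels $w_i$ as follows. If no $i_h$ is at most $i$, the label is $0$. Otherwise it takes the largest $h$ with $i_h\le i$ and uses the $j_h$th member of $\mathcal G_0(\{w_{i_1},\dots,w_{i_h}\})$.

For each target $\Gamma\in\mathcal E$ and each sequence of at most $T$ words, some expert labels all the words correctly. To see this, fix a proof tree for each positive word. Let $\Delta_i\subseteq\Gamma$ be the set of clauses used in the trees for the positive words among $w_1,\dots,w_i$, with $\Delta_0=\emptyset$. Then $w_i\in L(\Delta_i)$ if and only if $w_i\in L(\Gamma)$. The set $\Delta_i$ grows at no more than $m$ indices $i_1<\dots<i_s$. By Lemma 2.1(1), $\Delta_{i_h}$ is over $\Pi(\{w_{i_1},\dots,w_{i_h}\})$. Lemma 5.3 supplies the index $j_h$ of an EFS with the same language.

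The learner stores only the words $w_1,\dots,w_{i-1}$ on which it has erred, together with their labels. On a new word $w$, it runs every expert on $w_1,\dots,w_{i-1},w$. It predicts by a majority vote of the experts that label all the stored words correctly. This takes polynomial time, and each mistake at least halves the number of voting experts. After $T$ mistakes no expert would be correct on all the stored words, contradicting the preceding paragraph. So fewer than $T$ mistakes are made.

For optimality, recall that the VC-dimension is a lower bound on the number of mistakes [15]. The following construction suffices; see [16] for related bounds for pattern languages. List the subsets of $\{1,\dots,d\}$ as $A_1,\dots,A_{2^d}$, and put

$$c_j=10^j1,\qquad w_i=1\Big(\prod_{j\,:\,i\in A_j}c_j\Big)1.$$

The EFS $\{p(x_1c_jx_2)\}$ belongs to $\mathcal E$ and accepts $w_i$ exactly when $i\in A_j$. Thus $d$ words of length $O(4^d)$ are shattered, and the VC-dimension is $\Omega(\log n)$. ■

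## §7 Conclusion

Hereditary EFSs are polynomial-time learnable as soon as $m$, $k$ and $t$ are bounded, whatever their arity. If one-way functions exist, none of these three bounds can be omitted.

The corresponding question on dimension is also settled. By [17, §4], the dimension is not polynomial when $m$ is unbounded, or when both $k$ and $r$ are unbounded with $m\ge10$ and $t\ge1$. It is polynomial when $m$ and $r$ are bounded. Theorem 4.1 supplies the remaining case, in which $m$ and $k$ are bounded. In particular, H-EFS$(6,1,*,1)$ needs only polynomially many examples, although it is cryptographically hard to learn.

We have not shown that the relaxations of Theorems 5.1 and 5.2 can be made at the same time. Nor do we know whether runs can be replaced by distinct variables in Theorem 5.2. Our method would require a version of Lemma 5.5 for several variables, which leads to the long-standing problem of bounding independent systems of word equations [18, 20]. Finally, as in [17], the degrees of our polynomials grow quickly with the parameters, and practical algorithms remain to be found.
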